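# The Limits of Intensity Twisting for Event Timing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case efficiency of importance sampling schemes that multiply all intensities of an event timing model by one adapted factor. It treats models in which each intensity is a constant in $[\delta,1]$ times a common functional of the event count, whose integral up to the horizon is bounded. Let $y$ be an exponentially small tail probability of the count. If the model is self-exciting, some twist has second moment at most $y^{r^*-o(1)}$, where $r^*=2/(1+(1-\delta)^2)$. For arbitrary feedback from the count, the exponent is $1+\delta$. Examples show that neither exponent can be improved, for any $\delta\in(0,1)$. For self-exciting Markov models whose Chernoff bound is logarithmically tight, the intensity shift of Giesecke & Shkolnik attains $r^*$ after an explicit rescaling of its parameter.

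## 1 Introduction

This paper asks how much variance can be removed from a rare-event estimator by changing when events occur, without changing the order in which components fail. Giesecke & Shkolnik (2011) estimate the probability $y_n$ that a given fraction of $n$ components fails by a fixed horizon. They multiply all intensities by a common twisting process. Under a superexponential concentration hypothesis, they prove that one such twist is asymptotically optimal: its second moment is $y_n^{2-o(1)}$. Their Remark 4.2 suggests that a common factor is enough, since the rare event involves only the total count. One might therefore hope to remove the hypothesis by finding a better twisting process.

We show that this is impossible, and compute exactly what can be guaranteed instead. We consider intensities proportional to a common baseline, which may depend on the whole history of the count and has a bounded integral up to the horizon. Let $\delta$ be the ratio of the smallest proportionality constant to the largest. The largest $r$ for which twisting always achieves second moment $e^{o(n)}y_n^{r}$ is

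$$
r^*=\frac{2}{1+(1-\delta)^2}\ \ \text{for self-exciting models},\qquad 1+\delta\ \ \text{for arbitrary feedback}. \tag{1}
$$

Plain Monte Carlo has exponent 1. When default rates differ by a factor of ten, $r^*\approx1.105$. In the worst case, the best adaptive twist then needs about $y_n^{-0.895}$ trials for a fixed relative error, against $y_n^{-1}$ without importance sampling.

A loss also occurs away from the worst case. In every two-group Markov model of this class, at every horizon shorter than the typical time needed to reach the threshold, no twist is asymptotically optimal.

The guarantee in (1) is an existence statement, but we give explicit twists in two cases. For self-exciting Markov models satisfying the large deviations assumption of Giesecke & Shkolnik, it suffices to divide their shift by $1+(1-\delta)^2$. For independent components with doubly-stochastic intensities in $[\delta,1]$, a deterministic twist attains $r^*$.

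Section 2 sets up the problem. Section 3 gives the lower bounds and Section 4 the matching guarantees. Section 5 provides the explicit twists, and Section 6 closes the paper. The Appendix contains the proofs.

### 1.1 Related literature

Several schemes use a common factor. Carmona & Crépey (2010) test a constant factor, and Giesecke & Shkolnik (2011) study a Poisson measure change and an additive shift. The closest later work is Djehiche, Hult & Nyquist (2016). They prove optimality of the shift for a homogeneous Markov contagion model, and observe that with unequal groups it no longer derives from a potential. They then propose a common factor computed from the largest rate, without claiming optimality. Our basic twist is also computed from the largest rate. Our lower bounds cover all these schemes, and every other common factor.

Glasserman & Wang (1997) show that particular exponential twists can fail. Guyader & Touchette (2020) characterize the optimality of a given measure change through a joint large deviations principle. Bassamboo, Juneja & Zeevi (2007) prove inefficiency for state-independent schemes with heavy tails. We know of no earlier determination of the best exponent available to adaptive intensity twists.

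Conditioning on the order of events goes back to the permutation Monte Carlo method of Elperin, Gertsbakh & Lomonosov (1991). We also use mixtures of importance measures, as in Sadowsky & Bucklew (1990), and the hazard representation of variance of Efron & Johnstone (1990). Our main inequality is proved with an explicit auxiliary function, in the manner of Burkholder (1984) and Dupuis & Wang (2007).

## 2 Proportional intensities and twisting

Let $N=(N^1,\dots,N^n)$ be the indicator processes of event times $\tau^1,\dots,\tau^n$, with their natural filtration. Let $C=\sum_iN^i$ have arrival times $S_1<\dots<S_n$, and let $\sigma_k$ be the component that fails at $S_k$. Fix $T>0$ and $\mu,\delta\in(0,1)$, and put

$$
m=\lceil\mu n\rceil,\qquad \xi=\{S_m\le T\},\qquad y_n=\mathbb P(\xi),\qquad \rho=1-\delta,\qquad r^*=\frac2{1+\rho^2}.
$$

A *proportional model* has intensities

$$
p^i(t)=a_i\,g(t,C)\,\mathbb 1(\tau^i\ge t),\qquad a_i\in[\delta,1]. \tag{2}
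$$

Here $g>0$ is a deterministic measurable function of $t$ and the path of $C$ before $t$. Both $g$ and the $a_i$ may depend on $n$. For every counting path $c$, we assume that $\Gamma(t,c)=\int_0^tg(s,c)\,ds$ is finite, tends to infinity with $t$, and satisfies $\Gamma(T,c)\le M$. The constant $M$ does not depend on $n$.

The model is *self-exciting* if $c\le c'$ implies $\Gamma(t,c)\le\Gamma(t,c')$ for all $t$. Linear Hawkes baselines with a nonnegative kernel scaled by $1/n$ are examples. The model is *Markov* if $g=G(C_{t-}/n)$ for a fixed continuous $G>0$ on $[0,1]$. A Markov model with nondecreasing $G$ is self-exciting; Djehiche et al. (2016) take $G(x)=e^{bx}$. In a *two-group* model, $a_i\in\{\delta,1\}$ and the fractions of slow and fast components converge to $w_\delta,w_1>0$.

By the time change theorem, the variables $\zeta_i=\Gamma(\tau^i,C)$ are independent and exponential with rates $a_i$. They have order $\sigma$. Write $U_1<\dots<U_n$ for their order statistics. Solving $\Gamma(S_k,C)=U_k$ recursively recovers $S$ from $U$ alone. In particular, $\xi$ depends only on the points of $U$ in $(0,M]$. In a self-exciting model, induction on $k$ shows that $S_k$ is nondecreasing in $U$.

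A *twist* is a probability measure $\mathbb Q$, equivalent to $\mathbb P$ on $\mathcal F_{S_m}$, under which $N$ has intensity $\lambda p$ up to $S_m$ for some positive predictable scalar process $\lambda$. Its estimator is $Y_n=\mathbb 1(\xi)\,d\mathbb P/d\mathbb Q$, with the derivative taken on $\mathcal F_{S_m}$. We study

$$
V_n=\inf\{\mathbb E_{\mathbb Q}(Y_n^2):\ \mathbb Q\text{ is a twist}\}.
$$

We say that $y_n$ *decays exponentially* if $-\log y_n$ is of exact order $n$.

**Lemma 2.1.** *For every event $B$ of positive probability determined by $\sigma$,*

$$
V_n\ \ge\ \mathbb E\big(\mathbb P(\xi\mid\sigma)^2\big)\ \ge\ \mathbb P(\xi\cap B)^2/\mathbb P(B).
$$

## 3 Lower bounds

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $\varepsilon>0$. In each case below there are $\mu$, $T$ and a two-group proportional model of the stated kind for which $y_n$ decays exponentially and the inequality holds for all large $n$.*

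*(a) A Markov model with smooth nondecreasing $G$, and $V_n\ge y_n^{\,r^*+\varepsilon}$.*

*(b) A model with general feedback, and $V_n\ge y_n^{\,1+\delta+\varepsilon}$.*

*(c) If $\delta\le0.4$, a model with $g\equiv1$, and $V_n\ge y_n^{\,1/(1-1.23\delta)}$.*

Part (c) shows that the exponent can be close to 1 even for independent exponential event times.

Parts (a) and (c) come from splitting the variance of $\sum_i\phi(\zeta_i)$ into a part due to timing and a part due to order. For a bounded function $\phi$ and $a\in\{\delta,1\}$, define

$$
\pi_a(u)=w_a\,ae^{-au},\qquad h_a(u)=\phi(u)-\int_0^\infty\phi(u+t)\,ae^{-at}dt,\qquad \bar h=\frac{\sum_a\pi_ah_a}{\sum_a\pi_a}.
$$

The limiting variance per component, and its part due to order, are

$$
v=\sum_a\int_0^\infty\pi_ah_a^2\,du,\qquad v_o=\sum_a\int_0^\infty\pi_a(h_a-\bar h)^2\,du. \tag{3}
$$

**Proposition 3.2.** *Fix $w_\delta,w_1$ and $u_0>0$. Suppose that either*

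*(i) $\phi$ is smooth, nonincreasing and nonconstant, $\phi'$ has compact support in $(0,u_0)$, and $\phi(u_0)=0$; or*

*(ii) $\phi(u)=\mathbb 1(u\le u_0)$.*

*For every $\varepsilon>0$ there are $\mu$, $T$ and a two-group Markov model with smooth nondecreasing $G$ such that $y_n$ decays exponentially and $V_n\ge y_n^{\,2v/(v+v_o)+\varepsilon}$ for large $n$. In case (ii), $G\equiv1$.*

We construct functions $\phi$ and weights for which $v_o/v\to\rho^2$, which gives Theorem 3.1(a). The next result concerns a given model.

**Theorem 3.3.** *Consider any two-group Markov proportional model. Let $\bar t$ be the limit in probability of $S_m$, and suppose $T<\bar t$. Then $y_n$ decays exponentially, and $V_n\ge e^{cn}y_n^2$ for some $c>0$ and all large $n$. Hence no sequence of twists is asymptotically optimal.*

## 4 Matching guarantees

The exponents in Theorem 3.1(a) and (b) are exact.

**Theorem 4.1.** *There is a constant $c=c(\delta,M)$ such that every proportional model with $n\ge2$ satisfies*

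$$
V_n\le e^{c\sqrt{n\log n}}\;y_n^{\,1+\delta}.
$$

*If the model is self-exciting, then*

$$
V_n\le e^{c\sqrt{n\log n}}\;y_n^{\,r^*}.
$$

With Lemma 2.1, the second bound gives $\|\mathbb P(\xi\mid\sigma)\|_2\le e^{o(n)}\|\mathbb 1(\xi)\|_{1+\rho^2}$. This has the form of Nelson's (1973) hypercontractive inequality for Gaussian variables with correlation $\rho$. Here the two variables are the ranking and the order statistics of an exponential sample.

The main step is to find one twist that works for every hazard in $[\delta,1]$. Let $\phi>0$ be a step function on $[0,\infty)$ with finitely many steps. Given an exponent $r$, put

$$
f(u)=\int_0^\infty\phi(u+t)e^{-t}dt,\qquad \alpha=\frac{r-1}{\delta},\qquad \lambda=1+\alpha\Big(\frac\phi f-1\Big). \tag{4}
$$

**Proposition 4.2.** *Let $\zeta$ have hazard rate $a(u)\in[\delta,1]$. The inequality*

$$
\mathbb E\left(\frac{\phi(\zeta)^r}{\lambda(\zeta)}\exp\int_0^\zeta a(u)(\lambda(u)-1)\,du\right)\le\big(\mathbb E\phi(\zeta)\big)^r \tag{5}
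$$

*holds in each of the following cases.*

*(a) $r=r^*$ and $\phi$ is nonincreasing. The function $a$ may be random, in which case it is the conditional hazard rate of $\zeta$ given $a$.*

*(b) $r=1+\delta$, $\phi$ is arbitrary, and $a$ is a deterministic constant.*

## 5 Explicit twists

The twist constructed for Theorem 4.1 need not be easy to sample. The following two are.

The shift $\mathbb Q_\beta$ of Giesecke & Shkolnik (2011) uses $\lambda=1+\beta n/\sum_ip^i$. Put $\Lambda_n(\theta)=\log\mathbb E\,e^{-\theta nS_m}$. Their Assumption 3.1 supplies a $\theta^*>0$ such that

$$
\log y_n=\theta^*nT+\Lambda_n(\theta^*)+o(n), \tag{6}
$$

and they take $\beta=\theta^*$.

**Corollary 5.1.** *Consider a Markov proportional model with nondecreasing $G$ that satisfies (6). For $\beta=\theta^*/(1+\rho^2)$, the second moment of $Y_n$ under $\mathbb Q_\beta$ is at most $e^{o(n)}y_n^{\,r^*}$.*

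No concentration hypothesis is needed. The next result goes outside the class (2) and allows idiosyncratic risk factors.

**Corollary 5.2.** *Suppose the components are independent and doubly stochastic, with hazard processes taking values in $[\delta,1]$, and $\mathbb E\,C_T<m<n$. Let $\theta>0$ minimize $\mathbb E\,e^{\theta(C_T-m)}$. Take $\lambda=1$ after $T$ and*

$$
\lambda(t)=1+\frac{1+\rho}{1+\rho^2}\cdot\frac{(1-e^{-\theta})e^{t-T}}{1-(1-e^{-\theta})e^{t-T}},\qquad t\le T.
$$

*The resulting estimator has second moment at most $((n+1)y_n)^{r^*}$.*

## 6 Conclusion

For proportional models, the spread of the component rates determines the worst-case efficiency of intensity twisting through (1). A better guarantee requires a method outside this class, such as the component-specific twists of Glasserman & Li (2005). Our guarantees do not cover exogenous common factors or component-specific contagion, both of which appear in the numerical model of Giesecke & Shkolnik (2011). The lower bounds apply to any model class containing our examples.

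## A Proofs

**Proof of Lemma 2.1.** Under $\mathbb P$ and under any twist, the component failing at $S_k$ is chosen among the survivors with probability proportional to $a_i$, because $\lambda g$ cancels. Thus $(\sigma_1,\dots,\sigma_m)$ has the same law under both measures, and

$$
\mathbb E_{\mathbb Q}(Y_n\mid\sigma_1,\dots,\sigma_m)=\mathbb P(\xi\mid\sigma_1,\dots,\sigma_m).
$$

Given $\sigma$, the spacings $U_k-U_{k-1}$ are independent exponentials with rates $\sum_{l\ge k}a_{\sigma_l}$. The first $m$ rates are determined by $\sigma_1,\dots,\sigma_m$, so the right side equals $\mathbb P(\xi\mid\sigma)$. Jensen's inequality gives the first bound, and Cauchy–Schwarz the second. □

**Proof of Proposition 3.2.** Let $F_n$ be the empirical distribution function of the $\zeta_i$, and let $F(u)=\sum_aw_a(1-e^{-au})$. Put $s=(v+v_o)/2$. We fix a small $\eta>0$ and let $n\to\infty$. Constants in $O(\cdot)$ do not depend on $\eta$.

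*Step 1: an auxiliary measure.* Under $\mathbb R$, let the $\zeta_i$ be independent, with hazard rate $a\lambda_a$ in group $a$, where

$$
\lambda_a=1+\eta(h_a-\bar h/2).
$$

Note that $\lambda_a=1$ beyond $u_0$. Under $\mathbb R$, $F_n$ converges uniformly in probability to some $F^\eta$ with $\|F^\eta-F\|_\infty=O(\eta)$.

Since $(\phi-h_a)'=-ah_a$, a component of group $a$ satisfies

$$
\phi(\zeta)-\mathbb E\phi(\zeta)=h_a(\zeta)-\int_0^\zeta ah_a\,du.
$$

The right side is the integral of $h_a$ against the compensated event indicator. It follows that $n^{-1}\sum_i\operatorname{Var}\phi(\zeta_i)\to v$ under $\mathbb P$, and that

$$
\int\phi\,d(F^\eta-F)=\eta\sum_a\int\pi_ah_a(h_a-\bar h/2)\,du+O(\eta^2)=\eta s+O(\eta^2). \tag{7}
$$

*Step 2: the model.* In case (ii), take $G\equiv1$, $T=u_0$ and $\mu=F(T)+\eta s-\eta^{3/2}$.

In case (i), define $\psi$ on $[0,1]$ by $\psi'(F(u))=\phi'(u)$, with $\psi=0$ on $[F(u_0),1]$. It is smooth, nonnegative and nonincreasing. Put $\Psi=\int_0^\infty\psi(F)\,du$ and take

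$$
G=\frac1{\psi+\eta^2},\qquad \mu=F(u_0+1),\qquad T=\Psi-\eta s+\eta^{3/2}.
$$

Then

$$
S_m=\int_0^{U_m}\frac{du}{G(F_n(u))}=\int_0^\infty\psi(F_n)\,du+\eta^2U_m.
$$

If $\|F_n-F\|_\infty\le\mu-F(u_0)$, the last integrand vanishes beyond $u_0+1$. Taylor's theorem and integration by parts then give

$$
S_m=\Psi-\int\phi\,d(F_n-F)+O(\|F_n-F\|_\infty^2)+\eta^2U_m.
$$

Under $\mathbb R$, $U_m$ tends to $(F^\eta)^{-1}(\mu)$, which stays bounded as $\eta\to0$.

In both cases, (7) now implies $\mathbb R(\xi)\to1$ for small $\eta$. Also, on $\xi$ we have

$$
\|F_n-F\|_\infty>\eta^{3/4}\quad\text{or}\quad\int\phi\,d(F_n-F)\ge\eta s-O(\eta^{3/2}).
$$

The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each group, bounds the $\mathbb P$-probability of the first event by $4e^{-cn\eta^{3/2}}$ for large $n$, with $c>0$ independent of $\eta$. Bernstein's inequality bounds the second. Hence

$$
\limsup_n\frac1n\log y_n\le-\frac{\eta^2s^2}{2v}+O(\eta^{5/2}). \tag{8}
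$$

*Step 3: an unlikely set of orders.* Put $\pi_a^\eta(u)=w_aa\exp(-a\int_0^u\lambda_a)$, $\bar\lambda=\sum_a\pi_a^\eta\lambda_a/\sum_a\pi_a^\eta$ and $\ell(z)=z\log z-z+1$. Define

$$
H=\sum_a\int\pi_a^\eta\,\ell(\lambda_a)\,du,\qquad
H_o=\sum_a\int\pi_a^\eta\lambda_a\log\frac{\lambda_a}{\bar\lambda}\,du=\sum_a\int\pi_a^\eta\bar\lambda\,\ell(\lambda_a/\bar\lambda)\,du.
$$

By the law of large numbers, $n^{-1}\log(d\mathbb R/d\mathbb P)\to H$ in $\mathbb R$-probability.

Let $t_k=(F^\eta)^{-1}((k-1)/n)$, and consider the function of the order

$$
L_n=\prod_{k=1}^n\frac{\lambda_{a_{\sigma_k}}(t_k)\sum_{l\ge k}a_{\sigma_l}}{\sum_{l\ge k}a_{\sigma_l}\lambda_{a_{\sigma_l}}(t_k)}.
$$

Given $\sigma_1,\dots,\sigma_{k-1}$, the $k$th factor has $\mathbb P$-mean one, so $\mathbb EL_n=1$. Factors with $t_k>u_0$ equal one. Under $\mathbb R$, the empirical distribution function of each group converges uniformly. Therefore, uniformly over $t_k\le u_0$, the total rate of the group-$a$ survivors at step $k$ is $n(\pi_a^\eta(t_k)+o(1))$. Also, the empirical law of the pairs $(a_{\sigma_k},t_k)$ converges to the law with density $\pi_a^\eta\lambda_a$. It follows that $n^{-1}\log L_n\to H_o$ in $\mathbb R$-probability.

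For $\varepsilon'>0$, let $B=\{L_n\ge e^{n(H_o-\varepsilon')}\}$. Markov's inequality gives $\mathbb P(B)\le e^{-n(H_o-\varepsilon')}$. Since $\mathbb R(\xi\cap B)\to1$, we have $\mathbb P(\xi\cap B)\ge\frac12e^{-n(H+\varepsilon')}$ for large $n$. With (8), this shows that $y_n$ decays exponentially. Lemma 2.1 gives

$$
\liminf_n\frac1n\log V_n\ge-(2H-H_o).
$$

Expanding $\ell$ at 1,

$$
2H-H_o=\eta^2\Big(v_o+\frac{v-v_o}4\Big)-\frac{\eta^2v_o}2+O(\eta^3)=\frac{\eta^2s}2+O(\eta^3).
$$

The ratio of this rate to the rate in (8) tends to $v/s=2v/(v+v_o)$ as $\eta\to0$. □

**Proof of Theorem 3.1.** *(a)* We first work on the whole real line, with $\pi_a(u)=e^{-au}$. The slow group's share of $\sum_a\pi_a$ is $\omega=e^{\rho u}/(1+e^{\rho u})$. Define

$$
h_1=e^u(1+e^{\rho u})^{-1-1/\rho},\qquad \Delta=\rho e^{\delta u}(1+e^{\rho u})^{-1/\rho},\qquad h_\delta=h_1+\Delta.
$$

Direct computation gives

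$$
\omega\Delta=\rho h_1,\qquad \Delta'=\delta\Delta-\rho h_1,\qquad h_1'=h_1-(1+\rho)\omega h_1.
$$

Thus $h_a'-ah_a=-\chi$ for both values of $a$, where $\chi=(1+\rho)\omega h_1>0$. Both $h_a$ are bounded, so

$$
h_a(u)=\int_0^\infty e^{-at}\chi(u+t)\,dt. \tag{9}
$$

These are the functions of Section 3 for $\phi'=-\chi$. Each $\pi_ah_a^2$ decays exponentially at both ends of the line, so $v$ is finite.

We have $\bar h=h_1+\omega\Delta=(1+\rho)h_1$. For the fast group, $(h_1-\bar h)^2=\rho^2h_1^2$. For the slow group,

$$
e^{-\delta u}\big[(h_\delta-\bar h)^2-\rho^2h_\delta^2\big]=(1+\rho)e^{-\delta u}\big[\delta\Delta^2-2\rho\Delta h_1\big]=(1+\rho)\big(e^{-\delta u}\Delta^2\big)'.
$$

This integrates to zero, because $e^{-\delta u}\Delta^2$ vanishes at $\pm\infty$. Hence $v_o=\rho^2v$.

Now choose smooth functions $0\le\chi_j\uparrow\chi$ with compact support in $(-j,j)$. Use $\chi_j$ in (9), and restrict the integrals to $u>-j$. By monotone convergence, both $v$ and $v-v_o=\sum_a\int\pi_a\bar h^2$ converge to their values above. Moving the origin to $-j$ gives an instance of Proposition 3.2(i) with $w_a\propto e^{aj}/a$. Normalizing the weights does not change $v_o/v$. Taking $j$ large proves (a).

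*(b)* Take $L$ large, put $w=e^{-\rho L}$, and let $n_s=\lceil wn\rceil$ components be slow. The baseline is 1, subject to a circuit breaker: if $C$ exceeds $n-n_s$ by time $L$, the baseline drops at that moment to a small constant $g_0>0$ and stays there. Put $T=L+1/\delta$ and $\mu=1-w/2$.

If the breaker is not tripped, at least $n_s$ of the $\zeta_i$ exceed $L$. The expected number that do so is at most $2n_se^{-\delta L}$. By Chernoff's bound, this event has probability at most $(2e^{1-\delta L})^{n_s}$. If the breaker is tripped, $\xi$ requires at least $wn/2-1$ further events, which has probability at most $2^{n_s}(g_0T)^{wn/2-1}$. For $g_0$ small enough,

$$
\limsup_n\frac1n\log y_n\le-w(\delta L-\log 2e). \tag{10}
$$

Let $B$ be the event that the first $n-2n_s$ failures are all fast. Then

$$
\mathbb P(B)=\prod_{j=n_s+1}^{n-n_s}\Big(1-\frac{\delta n_s}{j+\delta n_s}\Big).
$$

For $w\le1/2$, this gives

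$$
\limsup_n\frac1n\log\mathbb P(B)\le-\delta w\log\frac{1-w+\delta w}{w+\delta w}\le-\delta w(\rho L-\log4).
$$

With probability $e^{-\delta Ln_s}$, every slow $\zeta_i$ exceeds $L$. Condition on this event, on which the breaker is not tripped. The number of fast survivors at $L$, divided by $n$, has limit at most $we^{-\delta L}<w$. The fraction of survivors at $T$ has limit at most $w(e^{-1}+e^{-\delta L})<w/2$. So $\xi\cap B$ has conditional probability tending to one. Thus $y_n$ decays exponentially, and Lemma 2.1 gives

$$
\liminf_n\frac1n\log V_n\ge-\delta w\big((1+\delta)L+\log4\big).
$$

The ratio of this rate to that in (10) tends to $1+\delta$ as $L\to\infty$.

*(c)* Apply Proposition 3.2(ii), where $h_a(u_0-t)=e^{-at}$. Choose the weights so that, up to a common factor, $\pi_\delta(u_0)=5/7$ and $\pi_1(u_0)=2/7$. As $u_0\to\infty$, $v\to5/(7\delta)+2/7$, while

$$
v-v_o=\int_0^{u_0}\frac{7\,dt}{5e^{\delta t}+2e^t}\le\int_0^\infty\frac{7\,dt}{5+2e^t}=\frac75\log\frac72.
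$$

For large $u_0$ we get $(v-v_o)/(2v)\le\frac{49}{50}\delta\log\frac72<1.23\,\delta$. Hence $2v/(v+v_o)<1/(1-1.23\delta)$. □

**Proof of Theorem 3.3.** For $x\in[0,\mu]$, let $nz_n(x)$ be the number of fast survivors after $\lfloor xn\rfloor$ events. For a profile $z$ with values in $[0,1]$, put

$$
q_z(x)=G(x)\big(\delta(1-x)+\rho z(x)\big),\qquad I(z)=\sup_{\beta\ge0}\Big\{\int_0^\mu\log\Big(1+\frac\beta{q_z(x)}\Big)dx-\beta T\Big\}.
$$

The $q_z$ take values in a fixed compact subset of $(0,\infty)$. The maximizer is unique and lies in $[0,\mu/T]$, and $I$ is continuous in the uniform norm.

Given $\sigma$, the time $S_m$ is a sum of independent exponentials with rates $nq_{z_n}(k/n)$, $0\le k<m$. Chernoff's bound, and exponential tilting combined with the Berry–Esseen theorem, give

$$
\log\mathbb P(\xi\mid\sigma)=-nI(z_n)+o(n)\quad\text{uniformly in }\sigma. \tag{11}
$$

If the slow rate is replaced by $\delta+\eta$, then $z_n$ converges uniformly in probability to the solution $z^\eta$ of

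$$
z+w_\delta(z/w_1)^{\delta+\eta}=1-x.
$$

Implicit differentiation gives $\partial_\eta z^\eta(x)>0$ for $x>0$. Since $T<\bar t=\int_0^\mu dx/q_{z^0}$, both $I(z^0)$ and its maximizer are positive. The envelope theorem then gives $I(z^\eta)\le I(z^0)-c_1\eta$ for small $\eta>0$, with $c_1>0$.

Changing the slow rate costs relative entropy $O(\eta^2)$ per component. So $z_n$ lies in any given neighborhood of $z^\eta$ with $\mathbb P$-probability at least $e^{-nO(\eta^2)-o(n)}$. By (11), for small $\eta$,

$$
\liminf_n\frac1n\log y_n\ge-I(z^\eta)-O(\eta^2)>-I(z^0).
$$

By (11) and continuity, the orders whose profile lies in a sufficiently small ball around $z^0$ contribute $o(y_n)$ to $y_n$, and this contribution is exponentially small. Let $B$ be the set of all other orders. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(B)\le e^{-c_2n}$ for large $n$, with $c_2>0$. Thus $y_n$ decays exponentially, and Lemma 2.1 gives $V_n\ge\frac14e^{c_2n}y_n^2$. □

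**Proof of Proposition 4.2.** *(a)* First let $a$ be deterministic. Put $f_a(u)=\mathbb E(\phi(\zeta)\mid\zeta>u)$ and $x=\phi/f-1$. Since $\phi$ is nonincreasing and $a\le1$, we have $f_a\le f\le\phi$, so $x\ge0$. Almost everywhere,

$$
f'=-xf,\qquad f_a'=a\big(f_a-(1+x)f\big).
$$

For $r=r^*$ we have $\alpha=(1+\rho)/(1+\rho^2)$, and hence $\alpha(r-\alpha)=r(r-1)/2$. Since $1\le r\le2$ and $x\ge0$, Taylor's theorem gives

$$
(1+x)^r\le1+rx+\tfrac12r(r-1)x^2=(1+\alpha x)\big(1+(r-\alpha)x\big).
$$

Consider the tangent to $t\mapsto t^r$ at $f$, evaluated at $f_a$:

$$
\Phi=f^r-rf^{r-1}(f-f_a).
$$

The preceding relations give

$$
\begin{aligned}
\Phi'&=f^{r-1}\big[r((r-1)x-a)(f-f_a)-raxf\big],\\
a(\lambda-2)\Phi&=a(\alpha x-1)f^{r-1}\big[f-r(f-f_a)\big],\\
a\phi^r/\lambda&\le af^r\big(1+(r-\alpha)x\big).
\end{aligned}
$$

Add these and use $r-1=\alpha\delta$:

$$
\Phi'+a(\lambda-2)\Phi+a\phi^r/\lambda\le-r\alpha(a-\delta)\,x\,f^{r-1}(f-f_a)\le0.
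$$

Multiply by $\Xi(u)=\exp\int_0^ua(\lambda-2)$ and integrate. The function $\Phi$ is bounded and $\lambda=1$ eventually, so $\Xi\Phi\to0$. The left side of (5) therefore equals

$$
\int_0^\infty\Xi\,\frac{a\phi^r}\lambda\,du\le\Phi(0)=f(0)^r+rf(0)^{r-1}\big(\mathbb E\phi(\zeta)-f(0)\big).
$$

This bound is affine in $\mathbb E\phi(\zeta)$, and $f$ and $\lambda$ do not depend on $a$. It therefore remains valid after averaging over a random $a$. By convexity it is at most $(\mathbb E\phi(\zeta))^r$.

*(b)* Now $\alpha=1$ and $\lambda-1=-f'/f$. Thus the left side of (5) is $f(0)^a\,\mathbb E(f(\zeta)^{1-a}\phi(\zeta)^\delta)$. Apply Hölder's inequality with weights $1-a$, $\delta$ and $a-\delta$, and then the arithmetic–geometric mean inequality. This gives the bound

$$
f(0)^a(\mathbb Ef(\zeta))^{1-a}(\mathbb E\phi(\zeta))^\delta\le\big(af(0)+(1-a)\mathbb Ef(\zeta)\big)(\mathbb E\phi(\zeta))^\delta.
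$$

The first factor on the right equals $\mathbb E\phi(\zeta)$, because $\phi=f-f'$ and $\mathbb Ef'(\zeta)=a(\mathbb Ef(\zeta)-f(0))$. □

To pass from step functions to general events, we need a counting bound for unequal distributions. Suppose $n$ objects fall independently into $d+1$ bins, object $i$ into bin $j$ with probability $P_{ij}>0$. Let $A_k$ be the event that the vector of bin counts is $k$. There are at most $J=(n+1)^d$ such vectors. For a matrix $\Pi$ whose rows are probability vectors, put $D(\Pi)=\sum_{i,j}\Pi_{ij}\log(\Pi_{ij}/P_{ij})$.

**Lemma A.1.** *If $\Pi$ has integer column sums $k$, then $\mathbb P(A_k)\ge e^{-D(\Pi)}/J$.*

*Proof.* Discard the columns with $k_j=0$. We may assume that $\Pi$ minimizes $D$ subject to its row and column sums. The minimizer is positive, so the Lagrange conditions give $\Pi_{ij}=P_{ij}b_ic_j$. On $A_k$, the likelihood ratio of $\Pi$ to $P$ is then the constant $\prod_ib_i\prod_jc_j^{k_j}=e^{D(\Pi)}$.

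Form a square matrix by repeating the column $\Pi_{\cdot j}/k_j$ exactly $k_j$ times, for each $j$. It is doubly stochastic. By the theorem of Egorychev (1981) and Falikman (1981), every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$. The probability of $A_k$ under $\Pi$ is this permanent times $\prod_jk_j^{k_j}/k_j!$. It is therefore at least the mass at $k$ of the multinomial law with probabilities $k/n$. That mass is at least $1/J$, since $k$ is a mode. □

**Proof of Theorem 4.1.** Let $r=r^*$ in the self-exciting case and $r=1+\delta$ otherwise. Take $d=\lceil\sqrt{n/\log n}\,\rceil\le n$. Divide $(0,M]$ into $d$ equal bins, let $(M,\infty)$ be bin $d+1$, and apply the preceding notation to the $\zeta_i$.

*Step 1: the twist.* Let $X$ be the increasing sequence of points of $U$ in $(0,M]$. We regard $\xi$ and $A_k$ as sets of such sequences. Write $|\cdot|$ for Lebesgue measure in the relevant dimension, with unit mass on the empty sequence. Given $\sigma$, the density of $X$ at $(x_1,\dots,x_l)$ is $\exp(-\sum_{j\le l}a_{\sigma_j}x_j)$ times a factor depending only on $\sigma$ and $l$. On $A_k$ it therefore varies by a factor of at most $W=e^{nM/d}$. With $\gamma_k=|\xi\cap A_k|/|A_k|$, this gives

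$$
W^{-1}\gamma_k\,\mathbb P(A_k\mid\sigma)\le\mathbb P(\xi\cap A_k\mid\sigma)\le W\gamma_k\,\mathbb P(A_k\mid\sigma). \tag{12}
$$

Define $\mathbb Q^0$ as follows. Choose $k$ uniformly among the vectors with $\gamma_k>0$, and draw $X$ uniformly on $\xi\cap A_k$. Complete $U$ according to its $\mathbb P$-law given $X$. Draw $\sigma$ independently from its $\mathbb P$-law.

The measure $\mathbb Q=(\mathbb P+\mathbb Q^0)/2$ is equivalent to $\mathbb P$. Under $\mathbb P$ and $\mathbb Q^0$, and hence under $\mathbb Q$, the law of $\sigma_j$ given $S_1,\dots,S_j,\sigma_1,\dots,\sigma_{j-1}$ is proportional to $a_i$ on the survivors. The intensity of a marked point process is the hazard rate of its next arrival times the conditional law of the mark (Jacod 1975). So $\mathbb Q$ is a twist.

Let $\tilde Y$ be $\mathbb 1(\xi)$ times the likelihood ratio of $(X,\sigma)$ under $\mathbb P$ relative to $\mathbb Q$. On $\xi$, this pair determines the history up to $S_m$, so $Y_n=\mathbb E_{\mathbb Q}(\tilde Y\mid\mathcal F_{S_m})$. On $\xi\cap A_k$ we have $\tilde Y\le2JW\gamma_k\mathbb P(A_k\mid\sigma)$ almost surely. By Jensen's inequality and (12),

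$$
V_n\le\mathbb E_{\mathbb Q}(\tilde Y^2)=\mathbb E\tilde Y\le2JW^2\sum_k\gamma_k^2\,\mathbb E\big(\mathbb P(A_k\mid\sigma)^2\big). \tag{13}
$$

*Step 2: a single count vector.* Let $\phi=e^{\vartheta_j}$ on bin $j$. In the self-exciting case, require $\vartheta$ to be nonincreasing. Multiplying the hazard rates of all the $\zeta_i$ by the function $\lambda$ in (4) preserves the law of $\sigma$. The likelihood ratio of $\mathbb P$ to this measure is

$$
Z=\prod_i\lambda(\zeta_i)^{-1}\exp\Big(a_i\int_0^{\zeta_i}(\lambda-1)\,du\Big).
$$

As in Lemma 2.1, $\mathbb E(\mathbb P(A_k\mid\sigma)^2)\le\mathbb E(Z\mathbb 1(A_k))$. Since $\prod_i\phi(\zeta_i)=e^{k\cdot\vartheta}$ on $A_k$, independence and Proposition 4.2 give

$$
\mathbb E\big(\mathbb P(A_k\mid\sigma)^2\big)\le\Big(e^{-k\cdot\vartheta}\prod_i\sum_jP_{ij}e^{\vartheta_j}\Big)^r.
$$

By the Gibbs variational formula, the logarithm of the bracket is

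$$
\max_\Pi\Big\{\sum_j\Big(\sum_i\Pi_{ij}-k_j\Big)\vartheta_j-D(\Pi)\Big\}.
$$

The expression is linear in $\vartheta$ and continuous and concave in $\Pi$, which ranges over a compact convex set. We take the infimum over $\vartheta$ and apply the minimax theorem. This yields a matrix $\Pi$ with

$$
\mathbb E\big(\mathbb P(A_k\mid\sigma)^2\big)\le e^{-rD(\Pi)}. \tag{14}
$$

For unrestricted $\vartheta$, its column sums equal $k$. For nonincreasing $\vartheta$, they *dominate* $k$: for each $j$, the first $j$ column sums add up to at least $k_1+\dots+k_j$.

*Step 3: rounding.* Scale down each column $j\ge2$ until its sum equals the integer part of its original sum. Move the mass $t_i$ removed from row $i$ to column 1. The new matrix $\Pi'$ has integer column sums $k'$ dominating $k$, and $\sum_it_i\le d$. In the unrestricted case nothing changes, and $k'=k$.

By Fano's inequality, the entropy of row $i$ falls by at most $t_i\log(ed/t_i)$. Also, $P_{i1}\ge1-e^{-\delta M/d}$. Summing over $i$ and using concavity,

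$$
D(\Pi')\le D(\Pi)+\log K,\qquad K=\Big(\frac{en}{1-e^{-\delta M/d}}\Big)^d.
$$

By Lemma A.1, the right side of (14) is at most $(JK\,\mathbb P(A_{k'}))^r$.

*Step 4: comparison with $y_n$.* The number $\gamma_k$ is the probability of $\xi$ when $k_j$ independent uniform points are placed in bin $j$, for each $j\le d$. Since $k'$ dominates $k$, we can couple the two configurations so that every point for $k'$ is no later than its partner for $k$. In a self-exciting model, $S_m$ is nondecreasing in $U$, so $\gamma_k\le\gamma_{k'}$. In the unrestricted case this inequality is trivial.

Using $\gamma_k^2\le\gamma_k^r$ and (12), we obtain

$$
\gamma_k^2\,\mathbb E\big(\mathbb P(A_k\mid\sigma)^2\big)\le\big(JK\gamma_{k'}\mathbb P(A_{k'})\big)^r\le(JKWy_n)^r.
$$

By (13), $V_n\le2J^4K^2W^4y_n^r$. The logarithm of the prefactor is $O(d\log n+n/d)=O(\sqrt{n\log n})$, with constants depending only on $\delta$ and $M$. □

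**Proof of Corollary 5.1.** Write $r=r^*$ and $\theta=\theta^*$, so that $\beta=r\theta/2$. Let $p_k$ be the total intensity just before $S_k$, which is a function of $\sigma$. The likelihood ratio of the shift is $e^{\beta nS_m}h$, where

$$
h=\prod_{k\le m}\frac{p_k}{p_k+\beta n}=\mathbb E\big(e^{-\beta nS_m}\mid\sigma\big).
$$

On $\xi$ we have $e^{\beta nS_m}\le e^{2\beta nT}e^{-\beta nS_m}$. The second moment $\mathbb E(e^{\beta nS_m}h\mathbb 1(\xi))$ is therefore at most $e^{2\beta nT}\mathbb E h^2$.

Since $\mu<1$ and $\min G>0$, the number $t_0=\sup_n\mathbb ES_m$ is finite. Apply Lemma 2.1 and Theorem 4.1 at each horizon $t\le t_0$, with $M=t_0\max G$. Together with Chernoff's bound, they give

$$
\|\mathbb P(S_m\le t\mid\sigma)\|_2\le e^{o(n)}\,\mathbb P(S_m\le t)^{r/2}\le e^{\beta nt+r\Lambda_n(\theta)/2+o(n)}
$$

uniformly in $t\le t_0$. Minkowski's inequality now yields

$$
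\|h\|_2\le\int_0^{t_0}\beta ne^{-\beta nt}\,\|\mathbb P(S_m\le t\mid\sigma)\|_2\,dt+e^{-\beta nt_0}\le e^{r\Lambda_n(\theta)/2+o(n)}.
$$

The last step uses Jensen's bound $\Lambda_n(\theta)\ge-\theta nt_0$. Thus the second moment is at most $\exp(r(\theta nT+\Lambda_n(\theta))+o(n))$, and (6) completes the proof. □

**Proof of Corollary 5.2.** The stated twist is (4) with $r=r^*$, $\phi=e^\theta$ on $[0,T]$, and $\phi=1$ afterwards. Let $Z$ be its likelihood ratio over the whole time axis. Stopping at $S_m$ cannot increase the second moment. By independence and Proposition 4.2(a), the second moment is at most

$$
\mathbb E\big(Ze^{r\theta(C_T-m)}\big)\le\big(\mathbb Ee^{\theta(C_T-m)}\big)^r.
$$

Use the two bins $(0,T]$ and $(T,\infty)$, and let $\Pi$ contain the bin probabilities tilted by $\phi$. By the choice of $\theta$, its column sums are $(m,n-m)$, and $e^{-D(\Pi)}=\mathbb Ee^{\theta(C_T-m)}$. Lemma A.1 bounds this by $(n+1)\mathbb P(C_T=m)\le(n+1)y_n$. □
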